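# QUASI-OPTIMAL STEPS OF THE INDEFINITELY PRECONDITIONED CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard conjugate gradient (CG) method is analysed for a symmetric matrix $K$ and a symmetric preconditioner $C$, both nonsingular and possibly indefinite. We assume exact arithmetic and no exact breakdown; the latter holds for almost every initial residual. To each separated pair $(K,C)$, in particular to each pair for which $C^{-1}K$ has simple eigenvalues, we assign an index $\ell$, determined by the nonreal eigenvalues and by the signs of $x^TKx$ on the real eigenspaces. Among any $\ell+1$ consecutive CG residuals, one is within a factor of the full GMRES residual that depends only on the pair. For every separated pair with $\ell\ge1$, this is false with $\ell$ in place of $\ell+1$. A second estimate, in a seminorm, holds whenever $Kq(C^{-1}K)$ is semidefinite for a real polynomial $q$ with $q(0)=1$. It allows Jordan blocks and needs no spectral gaps. For KKT systems with a positive definite reduced Hessian, it gives a Chebyshev rate from infeasible starting points for the constraint preconditioner with an incomplete Choleski factor, provided that two blocks are suitably scaled. Without this scaling, the smoothed CG method can stagnate from its first iteration until its last one, even for preconditioners arbitrarily close to $K$.

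**Keywords.** Indefinite systems, indefinite preconditioners, conjugate gradient method, residual smoothing, KKT systems, incomplete decomposition, definitizing polynomials.

## 1. Introduction

Consider the linear system

$$Ky+z=0, \tag{1}$$

where $K$ is a real symmetric nonsingular matrix of order $N$. The main example is the Newton system of equality constrained optimization,

$$K=\begin{bmatrix}B&A\\A^T&0\end{bmatrix},\qquad y=\begin{bmatrix}d\\v\end{bmatrix},\qquad z=\begin{bmatrix}b\\c\end{bmatrix}. \tag{2}$$

Here $A\in R^{n\times m}$ has full column rank, and the columns of $Z$ will form a basis of the null space of $A^T$.

Lukšan and Vlček [12] solve (2) by the ordinary CG recurrences with a symmetric indefinite preconditioner $C$, followed by residual smoothing. They report very good results, also for $c\ne0$ and for incomplete decompositions, and they point out that the usual convergence theory does not apply. The difficulty is that the method minimizes nothing and that both of its denominators can be arbitrarily small. Earlier analyses avoid this difficulty in one of the following ways.

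- The iterates are confined to a subspace on which the problem is definite. This gives the Chebyshev estimate of [12, Theorem 10], which needs $c=0$ and a complete decomposition. The same mechanism underlies [7], [13] and recent applications such as [4].

- The method is run in another inner product, which must be known and positive definite [3], [14]. This changes the algorithm.

- The preconditioner is positive definite. Then one of any two consecutive CG iterates is good [8].

- A property of the particular run is assumed, such as an inf-sup condition on the Krylov spaces [1] or boundedness of the recurrence coefficients [2].

The same difficulty is known in Padé approximation, since the CG polynomials are orthogonal with respect to an indefinite functional [9]. Stahl [15] showed that diagonal approximants can diverge for very simple weights that change sign. Derevyagin and Derkach [5] gave sufficient conditions for the convergence of a subsequence when there is one sign change.

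The purpose of this paper is to obtain estimates for the unmodified method which depend on $K$ and $C$ only, and which remain valid however close the run comes to a breakdown. Section 2 contains the main tool, a winding number argument that limits the number of consecutive near breakdowns. In Section 3, Theorems 1 and 2 determine, for every separated pair and hence for almost every pair, the exact number of consecutive iterations among which one must be quasi-optimal. Theorem 3 removes the separation assumption, at the price of a seminorm and a delay. Section 4 applies these results to the preconditioners of [12].

Throughout, $C$ is real, symmetric and nonsingular, the arithmetic is exact, and $\|\cdot\|$ is the Euclidean or spectral norm. "Semidefinite" means positive or negative semidefinite.

## 2. Direction vectors and their moments

We study the following iteration, which is the linear algebra part of [12, Algorithm 1].

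**Algorithm 1.** Smoothed preconditioned CG method.

**Step 1:** Initiation. Given $y_0$, set $\tilde y_0:=y_0$, $\tilde s_0:=s_0:=Ky_0+z$ and $j:=0$.

**Step 2:** CG iteration. If $\tilde s_j=0$, stop. Otherwise compute
$$\beta_j:=\tilde s_j^TC^{-1}\tilde s_j,\qquad p_j:=-C^{-1}\tilde s_j+\frac{\beta_j}{\beta_{j-1}}p_{j-1},\qquad \alpha_j:=\frac{\beta_j}{p_j^TKp_j},$$
omitting the term with $p_{j-1}$ if $j=0$. Set $\tilde y_{j+1}:=\tilde y_j+\alpha_jp_j$ and $\tilde s_{j+1}:=\tilde s_j+\alpha_jKp_j$.

**Step 3:** Smoothing. Let $s_{j+1}$ be the affine combination of $s_j$ and $\tilde s_{j+1}$ of least norm, and let $y_{j+1}$ be the same combination of $y_j$ and $\tilde y_{j+1}$. Increase $j$ and go to Step 2.

A breakdown occurs if $\tilde s_j\ne0$ and either $\beta_j=0$ or $p_j^TKp_j=0$. We call $s_0$ *admissible* if this never happens. After termination, all residuals are taken to be zero. Step 3 ensures that

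$$\|s_k\|\le\min_{j\le k}\|\tilde s_j\|. \tag{3}$$

Put $T=C^{-1}K$, so that $KT^i$ is symmetric for every integer $i$. Let $y^*$ solve (1) and let $e_j=\tilde y_j-y^*$, so that $\tilde s_j=Ke_j$. Define

$$\mathcal K_j=\operatorname{span}\{Te_0,\dots,T^je_0\},\qquad g_j=\min\{\|Ke\|:\ e\in e_0+\mathcal K_j\}.$$

Thus $g_j$ is the residual norm of the full GMRES method with right preconditioner $C$.

The algebraic properties of the CG method do not depend on definiteness. If $s_0$ is admissible and $\tilde s_j\ne0$, then $p_j$ is a nonzero multiple of $x_j=\pi_j(T)x_0$, where $x_0=Te_0$ and $\pi_j$ is a real monic polynomial of degree $j$. Moreover,

$$x_j^TKx=0\quad(x\in\mathcal K_j),\qquad h_j:=x_j^TKx_j\ne0, \tag{4}$$

$$e_j=(I-P_j)e_0,\qquad P_j=\sum_{i<j}\frac{x_ix_i^TK}{h_i}. \tag{5}$$

The matrix $P_j$ is a projector onto $\mathcal K_j$, and $KP_j$ is symmetric.

Let $j\ge1$. Since $Tx_i\in\mathcal K_j$ for $i<j-1$ and $(I-P_j)Tx_{j-1}=x_j$, we have $(I-P_j)TP_j=x_jx_{j-1}^TK/h_{j-1}$. Subtracting the adjoint of this identity with respect to $K$ gives

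$$TP_j-P_jT=\frac{(x_jx_{j-1}^T-x_{j-1}x_j^T)K}{h_{j-1}}. \tag{6}$$

Note also that multiplying $C$ by a nonzero constant does not change the iterates.

The first lemma is an analogue of the genericity results in [10].

**Lemma 1.** *The admissible vectors contain an open dense set of full measure.*

**Proof.** Let $N_0$ be the degree of the minimal polynomial of $T$. For $\tau\in\{1,2\}$ put $\mu_i=e_0^TKT^{i+\tau}e_0$ and $\Delta_j=\det[\mu_{a+b}]_{0\le a,b<j}$. If no breakdown occurs before iteration $j$, the orthogonality relations show that $\Delta_{j+1}$ is a nonzero multiple of $\prod_{i\le j}\beta_i$ for $\tau=1$, and of $\prod_{i\le j}p_i^TKp_i$ for $\tau=2$. Hence $N_0$ iterations can be carried out if $\Delta_1,\dots,\Delta_{N_0}$ are nonzero for both values of $\tau$. In that case $e_{N_0}=0$, because $e_0\in\mathcal K_{N_0}$.

All $\mu_i$ are fixed linear combinations of $\mu_0,\dots,\mu_{N_0-1}$. For $j\le N_0$, the determinant $\Delta_j$ is a nonzero polynomial in these variables, since it equals $\pm1$ when $\mu_0=\dots=\mu_{j-2}=0$ and $\mu_{j-1}=1$. The gradients $2KT^{i+\tau}e_0$, $0\le i<N_0$, are independent for some $e_0$, so the variables fill a set with nonempty interior. Therefore each $\Delta_j$ is a nonzero polynomial in $e_0$. □

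We shall use the following fact several times. Suppose that $H\succeq0$ and that $HT$ is symmetric. Then $\ker H$ is invariant under $T$, and $T$ is self-adjoint on $R^N/\ker H$ in the inner product given by $H$. Hence, for every real $x$,

$$x^THf(T)x=\int f\,d\nu \tag{7}$$

for all rational functions $f$ without poles in the spectrum of $T$. Here $\nu$ is a nonnegative measure of mass $x^THx$, carried by the real eigenvalues of $T$.

In the rest of this section we make the following assumption.

**Assumption A.** *The matrix $Kq(T)$ is semidefinite for a nonzero real polynomial $q$ of degree $\ell$. The eigenvalues of $T$ and the zeros of $q$ lie in the closed unit disc.*

We write $L=\ell+1$ and $\Theta=(14L)^{2L}$, and for real $x$ we define

$$M(x)=\max_{0\le i\le\ell}|x^TKT^ix|,\qquad \Phi_x(\zeta)=x^TK(\zeta I-T)^{-1}x.$$

The *test circles* are the $L^2$ circles $|\zeta|=2L+2a/L$, $a=0,\dots,L^2-1$. Their radii lie in $[2L,4L]$.

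**Lemma 2.** *Let Assumption A hold and let $M(x)>0$. Then $\Phi_x$ has at most $\ell$ finite zeros in $|\zeta|\ge2L$, counted with multiplicity. Moreover, with the exception of at most $\ell$ test circles, $|\Phi_x|\ge M(x)/\Theta$ holds on the whole of each test circle.*

**Proof.** We may take $q$ monic. Write $\mathcal L(f)=x^TKf(T)x$, and let $\|f\|_\infty$ be the maximum of $|f|$ on the unit disc. For any points $\zeta_0,\dots,\zeta_\ell$ of modulus at least $2L$, put

$$\omega(\lambda)=\prod_{i=0}^{\ell}(1-\lambda/\zeta_i),\qquad \eta=\max\{|\mathcal L(f/\omega)|:\ \deg f\le\ell,\ \|f\|_\infty\le1\},$$

where $f$ runs over complex polynomials.

(a) We first prove that

$$M(x)\le38\cdot4^\ell\eta. \tag{8}$$

On the unit disc, $|\omega-1|\le e^{1/2}-1<2/3$. Hence $\operatorname{Re}(1/\omega)\ge3/5$ and $|1/\omega|\le3$ there. Apply (7) with $H=\pm Kq(T)\succeq0$. Since $\|q\|_\infty\le2^\ell$, the mass of $\nu$ satisfies

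$$\nu(R)\le\tfrac53|\mathcal L(q/\omega)|\le\tfrac53\,2^\ell\eta.$$

For $0\le i\le\ell$, divide $\lambda^i\omega=qf_1+f_2$ with $\deg f_2<\ell$. For $|\lambda|\le1$,

$$f_1(\lambda)=\frac1{2\pi\mathrm i}\oint_{|t|=2}\frac{t^i\omega(t)}{q(t)(t-\lambda)}\,dt.$$

On this contour $|q|\ge1$ and $|\omega|\le e$. Thus $\|f_1\|_\infty\le6\cdot2^\ell$, and consequently $\|f_2\|_\infty\le8\cdot4^\ell$. It follows that

$$|\mathcal L(\lambda^i)|\le\int|f_1/\omega|\,d\nu+|\mathcal L(f_2/\omega)|\le30\cdot4^\ell\eta+8\cdot4^\ell\eta,$$

which is (8).

(b) Suppose that $\zeta_0,\dots,\zeta_\ell$ are zeros of $\Phi_x$, each repeated at most as often as its multiplicity. If $\deg f\le\ell$, the partial fraction expansion of $f/\omega$ expresses $\mathcal L(f/\omega)$ through values and derivatives of $\Phi_x$ that all vanish. Then $\eta=0$, which contradicts (8).

(c) Suppose that $\ell+1$ different test circles contain points $\zeta_i$ with $|\Phi_x(\zeta_i)|<M(x)/\Theta$. Order these points by modulus, so that $|\zeta_a-\zeta_i|\ge2|a-i|/L$. Partial fractions give

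$$\mathcal L(f/\omega)=\Big(\prod_a\zeta_a\Big)\sum_i\frac{f(\zeta_i)\,\Phi_x(\zeta_i)}{\prod_{a\ne i}(\zeta_a-\zeta_i)}.$$

We have $|f(\zeta_i)|\le(4L)^\ell\|f\|_\infty$ and

$$\sum_i\prod_{a\ne i}|\zeta_a-\zeta_i|^{-1}\le\sum_i\frac{(L/2)^\ell}{i!\,(\ell-i)!}=\frac{L^\ell}{\ell!}\le e^\ell.$$

Together with (8), this yields

$$M(x)\le152L\,(64eL^2)^\ell\max_i|\Phi_x(\zeta_i)|\le\Theta\max_i|\Phi_x(\zeta_i)|<M(x),$$

a contradiction. □

The next lemma is the central step. The denominator in (6) can be arbitrarily small relative to the moments of the two direction vectors, but not in $\ell+1$ consecutive iterations.

**Lemma 3.** *Let Assumption A hold, let $s_0$ be admissible, and let $k\ge1$ and $\tilde s_{k+\ell}\ne0$. Then there is an index $j$, $k\le j\le k+\ell$, such that*

$$M(x_{j-1})M(x_j)\le2\Theta^2h_{j-1}^2. \tag{9}$$

**Proof.** (a) Let $\mathcal L(f)=x_0^TKf(T)x_0$ and $\psi_j(\zeta)=\mathcal L\big(\pi_j(\lambda)/(\zeta-\lambda)\big)$. By (4), $\mathcal L(\lambda^i\pi_j)$ is zero for $i<j$ and equals $h_j$ for $i=j$. Hence $\psi_j$ is analytic outside the unit disc and $\psi_j(\zeta)\sim h_j\zeta^{-j-1}$ at infinity.

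The quotient $(\pi_i(\zeta)-\pi_i(\lambda))/(\zeta-\lambda)$ is a monic polynomial of degree $i-1$ in $\lambda$, or zero if $i=0$. We use this to evaluate $\mathcal L(\pi_j^2/(\zeta-\lambda))$, and to evaluate $\mathcal L(\pi_{j-1}\pi_j/(\zeta-\lambda))$ in two ways. The results are the classical identities

$$\Phi_{x_j}=\pi_j\psi_j,\qquad \pi_j\psi_{j-1}-\pi_{j-1}\psi_j=h_{j-1}. \tag{10}$$

(b) Since $M(x_j)\ge|h_j|>0$, Lemma 2 applies to the $\ell+2$ vectors $x_{k-1},\dots,x_{k+\ell}$. They exclude at most $\ell(\ell+2)=L^2-1$ test circles. Fix a remaining circle. On it,

$$|\pi_j\psi_j|\ge M(x_j)/\Theta,\qquad k-1\le j\le k+\ell. \tag{11}$$

Let $a_j$ and $b_j$ be the numbers of finite zeros of $\pi_j$ and $\psi_j$ outside this circle. Lemma 2 and (10) give $a_j+b_j\le\ell$. By the argument principle, the winding numbers of $\pi_j$ and $\psi_j$ along the circle are $j-a_j$ and $-j-1-b_j$. Therefore the winding number $W_j$ of $\pi_j/\psi_j$ satisfies $|W_j-(2j+1)|\le\ell$. In particular,

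$$W_{k+\ell}-W_{k-1}\ge2(\ell+1)-2\ell>0. \tag{12}$$

(c) Suppose that (9) fails for an index $j$, $k\le j\le k+\ell$, and put $V=\pi_{j-1}\psi_j$. By (10) and (11),

$$|V|\,|V+h_{j-1}|=|\pi_{j-1}\psi_{j-1}\pi_j\psi_j|>2h_{j-1}^2$$

on the circle. This forces $|V|>|h_{j-1}|$. Hence the function

$$\frac{\pi_j/\psi_j}{\pi_{j-1}/\psi_{j-1}}=1+\frac{h_{j-1}}V$$

has positive real part on the circle, and $W_j=W_{j-1}$. By (12), this cannot happen for all $j=k,\dots,k+\ell$. □

## 3. Convergence estimates

We call the pair $(K,C)$ *separated* if $T$ is diagonalizable, its nonreal eigenvalues are simple, and the form $x^TKx$ is definite on the eigenspace of each real eigenvalue. Eigenspaces of different eigenvalues are orthogonal with respect to this bilinear form, and $K$ is nonsingular. Hence every pair with simple eigenvalues is separated.

List the distinct real eigenvalues of a separated pair in increasing order, and attach to each the sign of the form. Let $n_s$ be the number of sign changes in this list, and let $n_c$ be the number of nonreal eigenvalues. The *index* of the pair is

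$$\ell=\min(n_c+n_s,\ N-1).$$

It equals $n_c+n_s$ unless there is no real eigenvalue. For example, $\ell=0$ if $K$ is definite, and $\ell\le1$ if $C$ is definite. We also put

$$\gamma=\min_{x\in R^N,\ \|x\|=1}\ \max_{0\le i\le\ell}\frac{|x^TKT^ix|}{\|K\|\,\|T\|^i}\le1,\qquad \Gamma_\ell=\big(25(\ell+1)\big)^{2(\ell+1)}.$$

The number $\gamma$ is a higher order analogue of the Crawford number of a definite pencil. For $\ell=0$ it is the reciprocal of the condition number of $K$. Note that $\Gamma_\ell\ge3^L\Theta$.

**Lemma 4.** *Let $(K,C)$ be separated with index $\ell$.*

*(a) We have $\gamma>0$. If $T$ has a real eigenvalue, then $Kq(T)$ is semidefinite for a real polynomial $q$ of degree $\ell$ whose zeros have modulus at most $\|T\|$.*

*(b) There is a real vector $x$, with nonzero components in exactly $\ell+1$ eigenspaces, whose moments $\mu_i=x^TKT^ix$ satisfy $\mu_0=\dots=\mu_{\ell-1}=0$, $\mu_\ell=\pm1$ and $\mu_{-1}\ne0$.*

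*(c) The matrix $Kq(T)$ is not semidefinite for any nonzero real polynomial $q$ of degree less than $\ell$.*

**Proof.** Decompose a real vector as $x=\sum_ax^{(a)}$ along the distinct eigenvalues $\lambda_a$. Then

$$x^TKf(T)x=\sum_aw_af(\lambda_a),\qquad w_a=(x^{(a)})^TKx^{(a)},$$

and $w_a=0$ only if $x^{(a)}=0$. At a real eigenvalue, $w_a$ can be any number of the attached sign. At a conjugate pair, the weights can be any two conjugate complex numbers.

(a) Suppose that there is a real eigenvalue. Let $q$ have the nonreal eigenvalues as zeros, and one further zero strictly between any two neighbouring real eigenvalues of opposite signs. After a possible change of sign, $q(\lambda_a)$ has the attached sign at every real eigenvalue, so $Kq(T)\succeq0$. If $\mu_0=\dots=\mu_\ell=0$, then $x^TKq(T)x=0$, and all weights at real eigenvalues vanish.

Whether or not real eigenvalues exist, at most $\ell+1$ nonreal weights remain. They solve a homogeneous Vandermonde system, so they vanish too. Thus $x=0$, and $\gamma>0$ by compactness.

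(b) Choose $\ell+1$ eigenvalues: all nonreal ones and, if real ones exist, $n_s+1$ real ones with alternating signs. Let $\omega$ be the monic polynomial with these zeros. Its derivative alternates in sign at the real zeros. Therefore the weights $w_a=\pm1/\omega'(\lambda_a)$ are attained, for one choice of the common sign. For the corresponding vector, $\Phi_x=\pm1/\omega$. Expansion at infinity gives $\mu_0,\dots,\mu_\ell$, and $\mu_{-1}=-\Phi_x(0)\ne0$.

(c) If $\deg q<\ell$, the vector from (b) satisfies $x^TKq(T)x=0$. Semidefiniteness would give $q(T)x=0$, and $q$ would have $\ell+1$ zeros. □

**Theorem 1.** *Let $(K,C)$ be separated with index $\ell$, and let $s_0$ be admissible. Then for every $k\ge1$ there is an index $j$, $k\le j\le k+\ell$, such that*

$$\|\tilde s_j\|\le\Gamma_\ell\,\gamma^{-2}g_j. \tag{13}$$

*Consequently, the smoothed residuals satisfy $\|s_{k+\ell}\|\le\Gamma_\ell\gamma^{-2}g_k$ for all $k\ge1$.*

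**Proof.** If $\tilde s_{k+\ell}=0$, take $j=k+\ell$. This covers the case without real eigenvalues, since then $k+\ell\ge N$.

Otherwise, scale the system and the preconditioner so that $\|K\|=\|T\|=1$. By Lemma 4(a), Assumption A holds, and $M(x)\ge\gamma\|x\|^2$. Take $j$ from Lemma 3. By (6) and (9),

$$\|TP_j-P_jT\|\le\frac{2\|x_{j-1}\|\,\|x_j\|}{|h_{j-1}|}\le\frac{3\Theta}{\gamma}.$$

Telescoping gives $\|T^iP_j-P_jT^i\|\le3i\Theta/\gamma$. Since $P_je_j=0$, we obtain for $0\le i\le\ell$

$$\|(I-P_j)T^ie_j\|=\|T^ie_j+(T^iP_j-P_jT^i)e_j\|\le\frac{3L\Theta}{\gamma}\|e_j\|.$$

Let $e\in e_0+\mathcal K_j$ satisfy $\|Ke\|=g_j$. By (5), $e_j=(I-P_j)e$. As $KP_j$ is symmetric,

$$\gamma\|e_j\|^2\le M(e_j)=\max_{0\le i\le\ell}|(Ke)^T(I-P_j)T^ie_j|\le\frac{3L\Theta}{\gamma}\,g_j\|e_j\|.$$

Now (13) follows from $\|\tilde s_j\|\le\|e_j\|$ and $3L\Theta\le\Gamma_\ell$. The last assertion follows from (3) and $g_j\le g_k$. □

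Since $g_j\le\|s_0\|$, the next theorem shows that the number $\ell+1$ cannot be reduced for any separated pair, whatever constant is allowed in (13).

**Theorem 2.** *Let $(K,C)$ be separated with index $\ell\ge1$, and let $0<\varepsilon<1$. Then there is a nonempty open set of admissible vectors $s_0$ for which*

$$\|\tilde s_j\|>\|s_0\|/\varepsilon\quad(1\le j\le\ell),\qquad \|s_\ell\|>(1-\varepsilon)\|s_1\|>0. \tag{14}$$

**Proof.** (a) Take $x$ from Lemma 4(b). Put $\xi_\ell=\mu_\ell$ and $\xi_i=0$ for $i>\ell$. Choose real numbers $\xi_0,\dots,\xi_{\ell-1}$ such that

$$\det[\xi_{a+b}]_{0\le a,b<j}\ne0,\qquad \det[\xi_{a+b}]_{1\le a,b<j}\ne0,\qquad 1\le j\le\ell, \tag{15}$$

where an empty determinant equals one. This is possible because each determinant is a nonzero polynomial in these numbers: its matrix can be made antitriangular with a nonzero antidiagonal.

The moments $\mu_0,\dots,\mu_\ell$ are linear coordinates for the $\ell+1$ weights of $x$, and these weights are nonzero. Hence, for small $t>0$, there are real vectors $x(t)$, tending to $x$ as $t\to0$, with moments

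$$\mu_i(t)=\xi_it^{\ell-i},\qquad0\le i\le\ell.$$

The higher moments stay bounded. Thus $t^{i-\ell}\mu_i(t)\to\xi_i$ for all $i\ge0$.

(b) Take $e_0=T^{-1}x(t)$ and $1\le j\le\ell$. The Galerkin conditions (5) for $e_j=e_0+\sum_{b<j}c_bT^bx(t)$ read $\sum_b\mu_{a+b}(t)c_b=-\mu_{a-1}(t)$ for $0\le a<j$. Equivalently,

$$\sum_{b<j}\big(t^{a+b-\ell}\mu_{a+b}(t)\big)\big(t^{\ell-b}c_b\big)=-t^a\mu_{a-1}(t).$$

The matrix tends to $[\xi_{a+b}]$, and the right-hand side tends to $(-\mu_{-1},0,\dots,0)^T$. By (15) and Cramer's rule, all $t^{\ell-b}c_b$ converge, and the limit of $t^\ell c_0$ is nonzero. Therefore $t^\ell Ke_j$ tends to a nonzero multiple of $Kx$.

(c) Put $\tilde s_j=Ke_j$ and apply Step 3 to these vectors. By (b), $\|\tilde s_j\|\to\infty$, and the line spanned by $\tilde s_j-s_{j-1}$ tends to the line spanned by $Kx$. So $s_1,\dots,s_\ell$ all tend to the component of $KT^{-1}x$ orthogonal to $Kx$. This component is nonzero, since $x$ is not an eigenvector. Thus (14) holds for a small fixed $t$.

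The Galerkin residuals and their smoothed versions depend continuously on $s_0$ near this starting vector, so (14) holds in a neighbourhood of it. By Lemma 1, this neighbourhood contains a nonempty open set of admissible vectors. For them, the Galerkin residuals are those of Algorithm 1. □

The number $\gamma$ can be small when eigenvalues of opposite signs are close, and Theorem 1 excludes Jordan blocks. Both situations occur for KKT systems. We therefore give a second estimate, which is insensitive to them.

Let the annulus $0<\underline\lambda\le|\lambda|\le\overline\lambda$ contain the eigenvalues of $T$, and put $\kappa=\overline\lambda/\underline\lambda$. Adapting the terminology of [11], we call a real polynomial $q$ *definitizing* if $q(0)=1$, its zeros lie in this annulus, and $H=\pm Kq(T)\succeq0$ for one choice of the sign. We write $|x|_H=(x^THx)^{1/2}$. The algorithm does not need to know $q$.

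**Theorem 3.** *Let $q$ be a definitizing polynomial of degree $\ell$, and let $s_0$ be admissible. Then for every $k\ge\ell+1$ there is an index $j$, $k\le j\le k+\ell$, such that*

$$|e_j|_H\le\Gamma_\ell\,\kappa^{\ell+1}\min\{|\varphi(T)e_0|_H:\ \deg\varphi\le j-\ell-1,\ \varphi(0)=1\}, \tag{16}$$

*where $\varphi$ runs over real polynomials. If all real eigenvalues of $T$ are positive, then for this index*

$$|e_j|_H\le2\,\Gamma_\ell\,\kappa^{\ell+1}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{j-\ell-1}|e_0|_H. \tag{17}$$

**Proof.** We may assume that $\tilde s_{k+\ell}\ne0$. Scale $C$ and the argument of $q$ so that $\overline\lambda=1$. This leaves $H$ unchanged, and Assumption A holds. The absolute values of the coefficients of $q$ sum to at most $(1+\kappa)^\ell$, so

$$|x|_H^2\le(2\kappa)^\ell M(x). \tag{18}$$

Take $j$ from Lemma 3 and put $\theta_i=x_i^TKe_0$. Since $P_jTe_0=Te_0$, relations (5) and (6) give

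$$Te_j=-(TP_j-P_jT)e_0=\frac{\theta_jx_{j-1}-\theta_{j-1}x_j}{h_{j-1}}. \tag{19}$$

Let $\varphi$ be as in (16). Then $q(T)\varphi(T)e_0-e_0\in\mathcal K_{j-1}$. For $i=j-1$ and $i=j$, relation (4) and the Cauchy–Schwarz inequality therefore give

$$|\theta_i|=|x_i^TH\varphi(T)e_0|\le|x_i|_H\,|\varphi(T)e_0|_H.$$

By (7), $|e_j|_H\le\kappa|Te_j|_H$. Using (19), (18) and (9), we conclude that

$$|e_j|_H\le\frac{2\kappa\,|x_{j-1}|_H|x_j|_H}{|h_{j-1}|}\,|\varphi(T)e_0|_H\le\sqrt2\,(2\kappa)^L\Theta\,|\varphi(T)e_0|_H.$$

This proves (16), since $\sqrt2\cdot2^L\le3^L$. By (7), $|\varphi(T)e_0|_H$ is at most $|e_0|_H$ times the maximum of $|\varphi|$ over the real eigenvalues. The Chebyshev polynomial for $[\underline\lambda,\overline\lambda]$ now gives (17). □

If $H$ is nonsingular, then $\|\tilde s_j\|\le\|KH^{-1/2}\|\,|e_j|_H$, and (3) transfers these estimates to all later smoothed residuals.

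If $H$ is singular, a correction gives a bound for the whole residual. Write $q(\lambda)=1+\lambda q_1(\lambda)$ and put

$$\hat y_j=\tilde y_j+q_1(T)C^{-1}\tilde s_j. \tag{20}$$

The error of $\hat y_j$ is $q(T)e_j$, so

$$\|K\hat y_j+z\|=\|He_j\|\le\|H\|^{1/2}|e_j|_H.$$

When $q$ is unknown, $\ell$ GMRES iterations started from $\tilde y_j$ give a residual that is at least as small. That some correction may be needed is already known from the behaviour of the multipliers in [12] and [13].

## 4. Preconditioning

We first bound the degree and the index by means of inertia alone. The construction is the standard one for spaces with finitely many negative squares [11]. It uses the finite dimensional form of Pontryagin's theorem [6]: a matrix that is self-adjoint with respect to a nondegenerate Hermitian form with $r$ negative squares has an $r$-dimensional invariant subspace on which the form is nonpositive.

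**Theorem 4.** *Suppose that $W=aK+bC$ has $r$ negative eigenvalues for some real $(a,b)\ne(0,0)$. Then there is a definitizing polynomial of degree at most $2r+2$, for any annulus as above that contains the eigenvalues of $T$. If the pair is separated, its index is at most $2r+2$.*

**Proof.** The matrix $WT$ is symmetric. Apply Pontryagin's theorem on $\mathbb C^N/\ker W$. Let $\mathcal V$ be the resulting subspace, and let $f$ be the characteristic polynomial of $T$ on $\mathcal V$. Denote by $\bar f$ the polynomial with conjugate coefficients.

The range of $\bar f(T)$ is $W$-orthogonal to $\mathcal V$. The form is nonnegative on this range, since otherwise $\mathcal V$ could be extended to a nonpositive subspace of dimension $r+1$. Hence $Wu(T)\succeq0$ for the real polynomial $u=f\bar f$, whose zeros are eigenvalues of $T$. For $q_0(\lambda)=\lambda(a\lambda+b)u(\lambda)$ we obtain

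$$Kq_0(T)=T^TWu(T)T\succeq0.$$

Any zero $\xi$ of $q_0$ outside the annulus is real. Delete it if $|\xi|>\overline\lambda$, and replace it by $\underline\lambda$ if $|\xi|<\underline\lambda$. Each change multiplies the polynomial by a rational function that has no poles in the spectrum and does not change sign on the real eigenvalues. By (7), semidefiniteness is preserved. Finally, normalize the value at zero. The last assertion follows from Lemma 4(c). □

We now turn to the system (2) and the indefinite preconditioners of [12].

**1) Complete decompositions.** With positive definite $D_2$, $D_3$, $D_4$, these preconditioners are

$$C_2=\begin{bmatrix}B&A\\A^T&A^TB^{-1}A-D_2\end{bmatrix},\quad C_3=\begin{bmatrix}B&A\\A^T&-D_3\end{bmatrix},\quad C_4=\begin{bmatrix}D_4&A\\A^T&0\end{bmatrix}.$$

Assume the hypotheses of [12, Theorems 6–8], including $B\succ0$, $A^TB^{-1}A\succ0$ and $Z^TBZ\succ0$, respectively. By those theorems, all eigenvalues of $T$ are positive and $1$ is one of them.

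In all three cases $q(\lambda)=(1-\lambda)^2$ is definitizing. Indeed, $Kq(T)=(I-T)^TK(I-T)$. Let $x=(d,v)$ lie in the range of $I-T=C^{-1}(C-K)$. For $C_2$ and $C_3$ we have $Bd+Av=0$, so $x^TKx=-v^TA^TB^{-1}Av\le0$. For $C_4$ we have $A^Td=0$, so $x^TKx=d^TBd\ge0$. Thus (17) holds with $\ell=2$, and (20) consists of two steps of iterative refinement.

**2) Incomplete decomposition with scaling.** Let $D\succ0$, put $S_0=A^TD^{-1}A$, and let $S\succ0$ be any approximation of $S_0$, for instance an incomplete Choleski decomposition. The preconditioner whose inverse is given by [12, (30)] is

$$C=\begin{bmatrix}D&A\\A^T&S_0-S\end{bmatrix},\qquad\text{so that}\qquad C-K=\begin{bmatrix}D-B&0\\0&S_0-S\end{bmatrix}. \tag{21}$$

Suppose that, for some $0<\delta\le1\le\sigma$,

$$-D\preceq B\preceq D,\qquad Z^TBZ\succeq\delta\,Z^TDZ,\qquad S\preceq S_0\preceq\sigma S. \tag{22}$$

If $Z^TBZ\succ0$, then any $D$ and $S$ satisfy such inequalities after multiplication by suitable positive constants. The matrix $B$ may be indefinite.

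One-sided conditions of this kind, with eigenvalue bounds for $B\succeq0$, were used by Schöberl and Zulehner [14] to run the CG method in the inner product $C-K$. The following theorem concerns Algorithm 1 itself.

**Theorem 5.** *Let (21) and (22) hold, let $s_0$ be admissible, and put $\kappa=15\sigma/\delta$. Then $H=K-KC^{-1}K$ is positive semidefinite, and one of any two consecutive indices $j\ge2$ satisfies*

$$|e_j|_H\le2\,\Gamma_1\kappa^2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{j-2}|e_0|_H.$$

*The residual of $\tilde y_j-C^{-1}\tilde s_j$ has norm at most $\|H\|^{1/2}|e_j|_H$. If $B\prec D$ and $S\prec S_0$, then $H$ is positive definite, and the smoothed residuals have the same rate without correction.*

**Proof.** (a) If $Tx=\lambda x$, $x\neq0$, with nonreal $\lambda$, then $x^*Kx=x^*Cx=0$. Since $C-K\succeq0$, this gives $Cx=Kx$, a contradiction. So all eigenvalues are real.

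Both $K$ and $C$ have $n$ positive and $m$ negative eigenvalues. For $K$ this follows from $Z^TBZ\succ0$ [12, Theorem 1], and for $C$ from its Schur complement $-S$. Since $K\preceq C$, monotonicity of eigenvalues shows that every convex combination of $K$ and $C$ is nonsingular. Hence all eigenvalues of $T$ are positive.

(b) Put $E=S_0-S$, so that $0\preceq E\preceq(1-1/\sigma)S_0$. An eigenvector $(d,v)$ satisfies

$$(B-\lambda D)d+(1-\lambda)Av=0,\qquad(1-\lambda)A^Td=\lambda Ev. \tag{23}$$

Let $\lambda>1$. Then $0\prec\lambda D-B\preceq(\lambda+1)D$ and $v\ne0$. Eliminating $d$ gives

$$\lambda-3<\frac{(\lambda-1)^2}{\lambda+1}\le\lambda\Big(1-\frac1\sigma\Big),$$

so $\lambda<3\sigma$.

(c) Let $0<\lambda<\delta/5$. Write $d=d_1+d_2$, where $A^Td_1=0$ and $d_2$ lies in the range of $D^{-1}A$. Put $t_i=(d_i^TDd_i)^{1/2}$. Then $d^TDd=t_1^2+t_2^2$ and $t_2^2=d^TAS_0^{-1}A^Td$. By (22),

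$$d^TBd\ge\delta t_1^2-2t_1t_2-t_2^2\ge\frac\delta2t_1^2-\frac3\delta t_2^2.$$

Since $E\succeq ES_0^{-1}E$, the second equation in (23) gives $\lambda v^TEv\ge(1-\lambda)^2t_2^2/\lambda$. Therefore

$$0=d^T(B-\lambda D)d+\lambda v^TEv\ge\Big(\frac\delta2-\lambda\Big)t_1^2+\Big(\frac1\lambda-2-\frac3\delta\Big)t_2^2.$$

Both coefficients are positive. Thus $d=0$, and then $v=0$ by (23), which is impossible.

(d) We have shown that the spectrum lies in $[\delta/5,3\sigma]$. Since $H=(C-K)T$, formula (7) applied to $C-K$ gives $H\succeq0$. Moreover, $H$ is nonsingular if $C-K$ is. So $q(\lambda)=1-\lambda$ is definitizing, and the assertions follow from Theorem 3 and the remarks after it. □

The scaling need not be perfect. If $D-B$ and $S_0-S$ together have $r$ negative eigenvalues, then Theorem 4 still gives (16) with $\ell\le2r+2$, although $C-K$ no longer defines an inner product.

**3) Inexact decomposition without scaling.** Accuracy of the preconditioner cannot replace the sign conditions. In (21), take $n=m$ and

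$$A=D=I,\qquad B=I+E,\qquad S=I-E,$$

where $E$ is diagonal with distinct entries $\varepsilon_i\in(0,\varepsilon)$ and $\varepsilon\le1/2$. Then $\|I-KC^{-1}\|=O(\varepsilon)$, uniformly in $n$. Hence every GMRES iteration reduces the residual by a factor $O(\varepsilon)$.

The pair splits into $2\times2$ blocks, whose eigenvalues are $1+t$, where

$$(1-\varepsilon_i)t^2-\varepsilon_i(1-\varepsilon_i)t+\varepsilon_i^2=0.$$

The discriminants are negative, and the values $|t|^2=\varepsilon_i^2/(1-\varepsilon_i)$ are distinct. All eigenvalues are therefore nonreal and simple, and the index is $N-1$. By Theorem 2, there is an open set of right-hand sides for which $\|s_{N-1}\|>0.99\|s_1\|$.

If $B=I+E$ is replaced by $B=I-E$, the preconditioner is equally accurate, but Theorem 5 applies and gives a rate independent of $N$.

The results lead to the following conclusions.

- For separated pairs, the index determines exactly how many consecutive CG iterations can be arbitrarily far from optimal. Clustering of the eigenvalues gives no such guarantee.

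- Residual smoothing turns the occasional good iterations of Theorem 1 into an estimate for the whole sequence, with a fixed number of stored vectors.

- Incomplete decompositions, infeasible starting points and an indefinite $B$ with $Z^TBZ\succ0$ are compatible with a Chebyshev rate under the scaling (22), with one correction step if $C-K$ is singular. The choice of $D$ in [12] does not in general satisfy (22) without rescaling.

- The estimates are worst-case results in exact arithmetic. The constants $\Gamma_\ell$ are not optimized and grow quickly, so the upper bounds are useful mainly for small $\ell$. They do not describe rounding errors, or typical right-hand sides when the index is large.
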